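# Kernel Learning under I.I.D. Evolving Feature Data Streams: Near-Minimax Regret from Feature Lifetimes

Claude

*Autonomous unpublished manuscript*

Zhou, Yin and Wang [1] seek a non-parametric learner that keeps $O(\sqrt T)$ regret while features appear and disappear. Their bound contains the product of the number of changes and the time of the last change, so it is informative only when evolution stops early. This paper determines the cost of evolution that does not stop.

We assume that the samples are i.i.d. and that each feature is visible during one interval of rounds, its *lifetime*. The lifetimes are fixed in advance but hidden from the learner. The loss is convex and Lipschitz. In every round, the comparator is the best kernel predictor of norm at most $H$ on that round's features. Define

$$W=\max\sum_i\sqrt{\text{length of the lifetime of feature } i},$$

where the maximum is over families of features with pairwise disjoint lifetimes. Let $G$ be the largest size of such a family.

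- **Smooth losses.** With the Gaussian kernel, a polynomial-time learner has regret $O(W\log^{5/2}T)$. For the logistic loss and $H\ge1$, every learner has worst-case regret at least $W/110$ on every schedule. In that case $W$ is the minimax regret of each schedule, up to logarithmic factors. Neither the number of features nor the number of changes enters.
- **Non-smooth losses.** With the same kernel, regret $O(G^{1/4}T^{3/4})$ is attainable. For the hinge loss and $H\ge 2$, there are schedules on which this is optimal up to a factor $\log^2T$, including schedules with $G\le2$.
- **Other kernels.** The upper bounds hold for normalized product kernels whose factors stay away from $-1$. They also hold, with one more factor $\sqrt{\log T}$ in the smooth case, for normalized continuous radial kernels that are positive semidefinite in all dimensions. If a common factor has infimum $-1$, the regret can be linear with $G\le2$.

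The learners refit from stored samples in each round. No experiments are reported.

**CONTENTS**

- S1 Symbols and Description
- S2 Theoretical Proofs of the Upper Bounds
- S3 Lower Bound under General Evolution
- S4 Lower Bounds under Synchronized Evolution
- S5 Comparison with Earlier Work
- S6 Time Analysis
- References

## S1. SYMBOLS AND DESCRIPTION

| Symbols | Description | Symbols | Description |
|---|---|---|---|
| $T$ | Number of rounds | $\lambda$ | $\log_2(2T)$ |
| $D_t$ | Feature set of round $t$ | $I_i$ | Lifetime $\{t:i\in D_t\}$ |
| $W$ | Maximum of $\sum\sqrt{\lvert I_i\rvert}$ over disjoint lifetimes | $G$ | Maximum number of disjoint lifetimes |
| $K_D$ | Kernel on the features in $D$ | $\mathcal H_D$ | Its reproducing kernel Hilbert space |
| $\ell$ | Convex loss | $L,\beta$ | Lipschitz constants of $\ell$ and $\ell'$ |
| $H$ | Norm bound on the comparators | $B$ | Budget of stored samples |
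| $\gamma$ | Gap between the kernel factors and $-1$ | $C$ | An absolute constant, which may vary |

A *schedule* is a deterministic sequence of nonempty sets $D_1,\dots,D_T\subseteq\{1,\dots,d\}$ in which every lifetime is an interval. A feature is *born* in the first round of its lifetime. For the upper bounds, a feature that returns can be treated as a new feature.

The pairs $(X_t,Y_t)$ are i.i.d. from an arbitrary unknown law $P$ on $\mathbb R^d\times\{-1,+1\}$. In round $t$ the learner sees $D_t$ and the coordinates of $X_t$ in $D_t$. It predicts $\hat y_t\in\mathbb R$ and then sees $Y_t$.

The loss $\ell(\cdot,y)$ is convex and $L$-Lipschitz. It is *$\beta$-smooth* if its derivative is $\beta$-Lipschitz. Unless stated otherwise,

$$K_D(x,x')=\prod_{i\in D}k_i(x_i,x_i'),\qquad k_i(a,a)=1,\qquad k_i\ge-1+\gamma, \tag{S1}$$

where the $k_i$ are continuous positive semidefinite kernels, $0<\gamma\le1$, and $K_\emptyset=1$. The Gaussian kernel satisfies (S1) with $\gamma=1$.

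The benchmark, the excess risk and the regret are

$$R^*(D)=\inf_{\|f\|_{\mathcal H_D}\le H}\mathbb E\,\ell(f(X),Y),\qquad e_t=\mathbb E\,\ell(\hat y_t,Y_t)-R^*(D_t),\qquad \mathrm{Reg}=\sum_{t=1}^Te_t .$$

The optimal predictors of different rounds need not resemble each other. A *dyadic interval* is a set of the form $\{(i-1)2^s+1,\dots,i2^s\}$.

## S2. THEORETICAL PROOFS OF THE UPPER BOUNDS

Proposition 1 treats one window of rounds, and Proposition 2 combines windows of all lengths. Propositions 3 and 4 cover radial kernels and non-smooth losses.

### A. Preliminaries

**Lemma 1:** Let $U$ be a union of lifetimes, and let $U_1,U_2,\dots$ be its maximal intervals. Then $\sum_a\sqrt{|U_a|}\le2W$. In particular, $\sqrt T\le2W$.

*Proof:* Take a minimal cover of $U$ by lifetimes contained in $U$, ordered by left endpoint. By minimality, the odd-numbered members are pairwise disjoint, and so are the even-numbered ones. Now use subadditivity of the square root. ■

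**Lemma 2:** Let $K,K'$ be bounded continuous kernels on $\mathbb R^d$, and let $\mu$ be a finite measure. For every $f$ with $\|f\|_K\le H$ there is $g$ with $\|g\|_{K'}\le H$ and

$$\int|f-g|\,d\mu\le H\Big(\iint|K-K'|\,d\mu\,d\mu\Big)^{1/2}.$$

*Proof:* For a measurable function $\alpha$ with $|\alpha|\le1$, put $Q_K(\alpha)=\iint\alpha(x)\alpha(x')K(x,x')\,d\mu\,d\mu$. The ball of $K'$ is convex and weakly compact. The minimax theorem gives

$$\min_g\sup_\alpha\int\alpha(f-g)\,d\mu=\sup_\alpha\Big[\int\alpha f\,d\mu-H\sqrt{Q_{K'}(\alpha)}\Big]\le H\sup_\alpha\Big[\sqrt{Q_K(\alpha)}-\sqrt{Q_{K'}(\alpha)}\Big].$$

Finish with $\sqrt a-\sqrt b\le\sqrt{|a-b|}$. ■

For every feature set $E$ we have

$$1-K_E\le\tfrac2\gamma\,(1-|K_E|). \tag{S2}$$

This is clear when $K_E\ge0$. Otherwise some factor is negative, so $|K_E|\le1-\gamma$ and the right side is at least $2$.

Consequently, if $A'\subseteq A$ and $E$ is disjoint from $A$, then

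$$|K_{A\cup E}-K_{A'\cup E}|\le|K_{A'}|\,(1-K_{A\setminus A'})\le\tfrac2\gamma\,(|K_{A'}|-|K_A|). \tag{S3}$$

### B. Transferring Samples between Feature Spaces

Fix a window of $n$ consecutive rounds and renumber them $1,\dots,n$. Call round $t$ *regular* if every feature of $D_t$ born in rounds $2,\dots,t$ survives until round $n$. Features present in round $1$ may vanish at any time.

Fix $t\ge4$, and put $J=\lfloor\log_2t\rfloor-1$. Let $A(u)$ be the set of features of $D_t$ born in rounds $2,\dots,u$. It is empty for $u\le1$. Define

$$A_0=A(t),\qquad A_j=A(t-2^{j+1})\quad(1\le j\le J+1),\qquad F_j=A_j\cup(D_1\cap D_t).$$

Then $D_t=F_0\supseteq F_1\supseteq\dots\supseteq F_J$, and $A_{J+1}=\emptyset$.

For $1\le j\le J$, *level $j$* consists of the samples from rounds $t-a$ with $2^j\le a<2^{j+1}$. All of them were observed on $F_j$. Declare half of them *donors* and the other half *training samples*, so there are $2^{j-1}$ of each. List the donors by increasing level.

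Given a point $x$, draw an independent uniform mark $\xi_c\in[0,1]$ for every donor $c$. For each *resolution* $j\in\{1,\dots,J\}$, define a unit vector $\Psi_j(x,\xi)\in\bigoplus_{r=1}^J\mathcal H_{F_r}$ in three steps.

1. A donor $c$ of level $r$ *passes* if $\xi_c\le|K_{A_{\max(j,r+1)}}(x,c)|$. Select the first donor that passes. One exists because $A_{J+1}=\emptyset$.
2. If the selected donor $c$ has level $r$, let $z$ equal $x$ on $F_r\cap F_j$ and equal $c$ on $F_r\setminus F_j$.
3. Let $\Psi_j(x,\xi)$ be $K_{F_r}(z,\cdot)$, placed in the $r$-th summand.

The vector $\Psi_j$ uses only the coordinates of $x$ in $F_j$. All resolutions share the same marks.

A point with many neighbours finds a recent donor, which supplies its missing features. A point with few neighbours finds only an old donor, and its young features are discarded. The next lemma charges both errors to one logarithmic potential.

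Let $X'$ be an independent copy of $X$, and put

$$\rho_j(x)=\mathbb E\,|K_{A_j}(x,X')|,\qquad \delta_j=\mathbb E\ln\frac{1+2^j\rho_j(X)}{1+2^j\rho_0(X)},\qquad \Delta(t)=\sum_{j=1}^J2^{-j}\delta_j .$$

We have $\rho_0\le\rho_j$. Since $\ln(a/b)\ge(a-b)/a$,

$$\mathbb E\,\frac{2^j(\rho_j-\rho_0)}{1+2^j\rho_j}\le\delta_j. \tag{S4}$$

Finally, let $\mathcal W=\{w=(w_1,\dots,w_J):\|w_r\|\le H\text{ for all }r\}$.

**Lemma 3:**

(a) $\mathbb E\|\Psi_j(X,\xi)-\Psi_1(X,\xi)\|^2\le16\,\delta_j/\gamma$.

(b) If $\|f\|_{\mathcal H_{D_t}}\le H$, then

$$\mathbb E_{\rm donors}\ \min_{w\in\mathcal W}\ \mathbb E_{X,\xi}\,|f(X)-\langle w,\Psi_1(X,\xi)\rangle|\le H\sqrt{8J\Delta(t)/\gamma}.$$

(c) The sum of $\Delta(t)$ over the regular rounds $t\ge4$ is at most $C\lambda^2$.

*Proof of (a):* Fix $x$. A donor that fails at resolution $j$ also fails at resolution $1$, because adding features can only decrease $|K|$. Let $c$ be the donor selected at resolution $j$, and let $r$ be its level.

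*Case 1: $r\ge j$.* All donors of level below $j$ fail at both resolutions. The remaining donors face the same test at both resolutions. Since $F_r\subseteq F_j$, we get $\Psi_j=\Psi_1$.

*Case 2: $r<j$.* Put $\kappa=|K_{A_0\setminus A_j}(x,c)|$. This quantity may involve unobserved coordinates of $c$ and is used only in the analysis.

Given the donors and the selection of $c$, the mark $\xi_c$ is uniform on $[0,|K_{A_j}(x,c)|]$. So $c$ also passes at resolution $1$ with probability $|K_{A_{r+1}\setminus A_j}(x,c)|\ge\kappa$. If it passes, it is selected at both resolutions, and (S2) gives

$$\|\Psi_j-\Psi_1\|^2=2\big(1-K_{A_r\setminus A_j}(x,c)\big)\le\tfrac4\gamma(1-\kappa).$$

If it does not pass, the squared distance is at most $4$. The conditional mean is therefore at most $8(1-\kappa)/\gamma$.

There are fewer than $2^j$ donors of level below $j$. They are i.i.d., and each passes at resolution $j$ with probability $\rho_j(x)$. Moreover,

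$$\mathbb E_c\big[|K_{A_j}(x,c)|(1-\kappa)\big]=\rho_j(x)-\rho_0(x).$$

Summing over the position of $c$ in the list bounds the mean squared distance at $x$ by

$$\frac8\gamma(\rho_j-\rho_0)\sum_{i=0}^{2^j-1}(1-\rho_j)^i\le\frac8\gamma(\rho_j-\rho_0)\min\Big\{2^j,\frac1{\rho_j}\Big\}\le\frac{16}\gamma\cdot\frac{2^j(\rho_j-\rho_0)}{1+2^j\rho_j}.$$

Average over $x$ and apply (S4).

*Proof of (b):* Given the donors, let $\pi_r(x)$ be the probability that the donor selected at resolution $1$ has level $r$. On that event $\langle w,\Psi_1(x,\xi)\rangle=w_r(x)$, because $F_r\subseteq F_1$.

For each $r$, apply Lemma 2 to $K_{F_0}$, $K_{F_r}$ and $d\mu=\pi_r\,dP_X$. By (S3) and $\pi_r\le1$, the minimum in (b) is at most

$$H\sum_{r=1}^J\Big(\tfrac2\gamma\,\mathbb E_X\big[\pi_r(X)(\rho_r(X)-\rho_0(X))\big]\Big)^{1/2}.$$

For $r\ge2$, reaching level $r$ requires all $2^{r-2}$ donors of level $r-1$ to fail. These donors are tested on $A_r$, so

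$$\mathbb E_{\rm donors}\,\pi_r(x)\le(1-\rho_r(x))^{2^{r-2}}\le\frac4{1+2^r\rho_r(x)}.$$

The final bound also holds for $r=1$, where it exceeds $1$. Jensen's inequality and (S4) now give $H\sum_r(8\cdot2^{-r}\delta_r/\gamma)^{1/2}$. Apply Cauchy–Schwarz.

*Proof of (c):* Let $\bar A(u)$ be the set of features born in rounds $2,\dots,u$ that survive until round $n$. These sets increase with $u$ and do not depend on $t$. At a regular round $t$, we have $A(u)=\bar A(u)$ for all $u\le t$.

For fixed $j$, define

$$\varphi(u)=\mathbb E_X\ln\big(1+2^j\,\mathbb E_{X'}|K_{\bar A(u)}(X,X')|\big).$$

This function is nonincreasing, with values in $[0,\ln(1+2^j)]$. At a regular round, $\delta_j=\varphi(t-2^{j+1})-\varphi(t)$. These differences are nonnegative for every $t\le n$, and their sum is at most $2^{j+1}\ln(1+2^j)$. Multiply by $2^{-j}$ and sum over $j\le\lambda$. ■

### C. Smooth Losses

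**Proposition 1:** Assume (S1) and a $\beta$-smooth loss. On a window of $n$ rounds, there is a learner that uses only the data of the window, predicts in $[-H,H]$, and satisfies

$$\sum_{t\text{ regular}}\max\{e_t,0\}\le C\,H(L+\beta H)\sqrt{n\lambda^3/\gamma}. \tag{S5}$$

**Proof 1 (Proof of Proposition 1):**

For $t\le3$ the learner predicts $0$, so $e_t\le LH$. Fix $t\ge4$, and consider the convex function

$$\Phi(w)=\mathbb E\big[\ell(\langle w,\Psi_1(X,\xi)\rangle,Y)\mid\text{donors}\big].$$

By Lemma 3(b),

$$\mathbb E\min_{\mathcal W}\Phi\le R^*(D_t)+LH\sqrt{8J\Delta(t)/\gamma}. \tag{S6}$$

*Gradient estimates.* For a sample $(x,y)$ with fresh marks, put

$$g_j(w)=\ell'(\langle w,\Psi_j\rangle,y)\,\Psi_j\quad(j\le J),\qquad g_{J+1}=0,\qquad h_j=g_j-g_{j+1}.$$

A training sample of level $j$ suffices to compute $h_j$. Given the donors, $\sum_j\mathbb E\,h_j(w)=\nabla\Phi(w)$.

The vector $\Psi_j-\Psi_{j+1}$ occupies at most two summands. Hence, for $j<J$ and $w\in\mathcal W$,

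$$\|h_j(w)\|\le(L+\sqrt2\beta H)\,\|\Psi_j-\Psi_{j+1}\|. \tag{S7}$$

Write $V_j=\mathbb E\sup_{w\in\mathcal W}\|h_j(w)\|^2$. Lemma 3(a) gives

$$V_j\le C(L+\beta H)^2(\delta_j+\delta_{j+1})/\gamma\quad(j<J),\qquad V_J\le L^2. \tag{S8}$$

*The learner.* Let $m=\max\{1,2^{J-4}\}$ and $p_j=2^j/(2^{J+1}-2)$. Draw levels $j_1,\dots,j_m$ independently from $(p_j)$. Redraw the whole sequence until each level $j$ occurs at most $2^{j-1}$ times.

A draw is accepted with probability at least $1/2$. This is clear if $m=1$. Otherwise the count of level $j$ has mean and variance at most $2^{j-4}$. Chebyshev's inequality then bounds the rejection probability by $\sum_{j\ge1}\frac{16}{49}2^{-j}<\frac12$.

Run projected gradient descent on $\mathcal W$ from $w^1=0$. Step $s$ takes an unused training sample of level $j_s$ and uses

$$v_s=\frac{h_{j_s}(w^s)}{p_{j_s}},\qquad \eta_s=\frac{R}{(\sum_{i\le s}\|v_i\|^2)^{1/2}},$$

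where $R=2H\sqrt J$ is the diameter of $\mathcal W$. No move is made while the denominator is zero. Let $\bar w$ be the average of $w^1,\dots,w^m$. Predict $\langle\bar w,\Psi_1(X_t,\xi)\rangle$ with fresh marks. This prediction lies in $[-H,H]$, and its expected loss is $\mathbb E\,\Phi(\bar w)$.

*Analysis.* The standard inequality for projected gradient descent with nonincreasing steps [3] gives, for all $w\in\mathcal W$,

$$\sum_s\langle v_s,w^s-w\rangle\le\frac{R^2}{2\eta_m}+\frac12\sum_s\eta_s\|v_s\|^2\le\frac{3R}2\Big(\sum_s\|v_s\|^2\Big)^{1/2}.$$

First consider an ideal run with unlimited training samples and no redrawing. There, $v_s$ is conditionally unbiased for $\nabla\Phi(w^s)$. Convexity, Jensen's inequality and $mp_j\ge2^{j-5}$ yield

$$\mathbb E\big[\Phi(\bar w)-\min_{\mathcal W}\Phi\big]\le\frac{3R}2\Big(32\sum_j2^{-j}V_j\Big)^{1/2}.$$

The actual run is distributed as the ideal run conditioned on an event of probability at least $1/2$. The gap is nonnegative, so this conditioning at most doubles its mean.

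Combining this with (S6), (S8) and $2^J>t/4$, we obtain

$$e_t\le C\,H(L+\beta H)\sqrt{\lambda\,(\Delta(t)+1/t)/\gamma}.$$

Cauchy–Schwarz and Lemma 3(c) give (S5). ■

**Proposition 2 (main upper bound):** Assume (S1) and a $\beta$-smooth loss, and let $1\le B\le T$ be an integer. There is a learner that stores only the last $B$ samples and $O(\lambda^2)$ further numbers and that, for every schedule and every $P$, satisfies

$$\mathrm{Reg}\le C\,\gamma^{-1/2}H(L+\beta H)\,\lambda^{5/2}\Big(W+\frac T{\sqrt B}\Big). \tag{S9}$$

It is given neither the schedule nor $W$. For $B=T$, the last factor is at most $3W$.

**Proof 2 (Proof of Proposition 2):**

Let $S=\lfloor\log_2B\rfloor$. For $0\le s\le S$, expert $s$ runs the learner of Proposition 1 afresh on each dyadic interval of length $2^s$, cut at $T$. Denote its prediction by $a_{s,t}$.

*A good sequence of experts.* Let $\Lambda(t)$ be the shortest lifetime length among the features of $D_t$. Put

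$$s(t)=\min\{S,\lfloor\log_2\Lambda(t)\rfloor\}.$$

Round $t$ is regular for expert $s(t)$, since all features of $D_t$ live for at least $2^{s(t)}$ rounds.

Fix $s<S$. A round with $s(t)=s$ lies in a lifetime whose length is in $[2^s,2^{s+1})$. A maximal disjoint family of such lifetimes has at most $2^{-s/2}W$ members. After each member is extended by $2^{s+1}$ rounds on both sides, the family covers all such lifetimes. The rounds with $s(t)=s$ therefore meet at most $7\cdot2^{-s/2}W$ windows of expert $s$.

Expert $S$ has at most $2T/2^S$ windows. Summing (S5) over these windows and over $s$ shows that the predictions $a_{s(t),t}$ satisfy (S9).

*Following this sequence.* The index $s(t)$ depends on the future, so the experts must be combined. We use the following result of Orabona and Pál [2, Corollary 5]. For every $\varepsilon>0$ there is an online algorithm choosing $\theta_t\in\mathbb R$ such that, for all rewards $r_t\in[-1,1]$ and all $u\in\mathbb R$,

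$$\sum_{t=1}^nr_t(u-\theta_t)\le|u|\sqrt{n\ln(1+24n^2u^2/\varepsilon^2)}+\varepsilon .$$

Take $\varepsilon=1/(T\lambda)$. For each $s$ and each dyadic $I\subseteq[1,T]$, run one copy during $I$, with outputs $\theta_{I,s,t}$. Predict

$$\hat y_t=\sum_s\sum_{I\ni t}\theta_{I,s,t}\,a_{s,t},$$

and give copy $(I,s)$ the reward $-\ell'(\hat y_t,Y_t)\,a_{s,t}/(LH)$. There are at most $2T\lambda$ copies, of which $O(\lambda^2)$ are active at a time.

Suppose $u_{I,s}\in\{-1,0,1\}$ and $\sum_{I\ni t}u_{I,s}=\mathbf 1\{s(t)=s\}$ for all $s$ and $t$. By convexity,

$$\sum_t\big[\ell(\hat y_t,Y_t)-\ell(a_{s(t),t},Y_t)\big]\le LH\Big(2+C\sqrt\lambda\sum_{I,s}|u_{I,s}|\sqrt{|I|}\Big). \tag{S10}$$

To construct $u$, note that $U_s=\{t:s(t)\le s\}$ is a union of lifetimes, and $\mathbf 1\{s(t)=s\}=\mathbf 1_{U_s}(t)-\mathbf 1_{U_{s-1}}(t)$. An interval of length $n$ splits into dyadic intervals, at most two of each length. The square roots of their lengths sum to at most $7\sqrt n$.

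Split the maximal intervals of $U_s$ and $U_{s-1}$ in this way. Lemma 1 then gives $\sum_{I,s}|u_{I,s}|\sqrt{|I|}\le28\lambda W$. So (S10) is at most $CLH\lambda^{3/2}W$, which proves (S9). ■

**Remark 1:** Always $W\le\sqrt{GT}$. In all three experimental protocols of [1], each feature is present in the first or the last round, so $G\le2$. The regret is then $\tilde O(\sqrt T)$, even if arbitrarily many features are exchanged in every round. No boundedness or moment condition on the features is needed.

**Proposition 3:** Let $K_D(x,x')=\psi(\|x_D-x'_D\|^2)$, where $\psi$ is continuous, $\psi(0)=1$, and the kernel is positive semidefinite in every dimension. Then Proposition 2 holds with $\gamma^{-1/2}\lambda^{5/2}$ replaced by $\lambda^3$.

**Proof 3 (Proof of Proposition 3):**

By Schoenberg's theorem [4], $\psi(u)=\int e^{-su}\,\nu(ds)$ for a probability measure $\nu$ on $[0,\infty)$. The map $\ln s\mapsto e^{-su}$ is $1$-Lipschitz for every $u\ge0$. Truncating $\nu$ and rounding to a geometric grid therefore gives a finite mixture $\sum_q\nu_qK^q$ of Gaussian or constant kernels that is uniformly within $1/T$ of $K$. By Lemma 2, passing to this mixture raises each benchmark by at most $LH/\sqrt T$. The total is at most $2LHW$.

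A function of norm at most $H$ for the mixture can be written as $f=\sum_q\nu_qf_q$ with $\sum_q\nu_q\|f_q\|_{K^q}^2\le H^2$. Build $\Psi_j^q$ and $\delta_j^q$ for each component, and set

$$\Psi_j=\bigoplus_q\sqrt{\nu_q}\,\Psi_j^q,\qquad \delta_j=\sum_q\nu_q\delta_j^q,\qquad \mathcal W=\{w:\|w\|\le H\sqrt J\}.$$

Parts (a) and (c) of Lemma 3 follow by averaging. For part (b), approximate each $f_q$ by some $w^q$, using the radius $\|f_q\|_{K^q}$. The vector $\bigoplus_q\sqrt{\nu_q}\,w^q$ lies in $\mathcal W$, and Cauchy–Schwarz gives the same error bound.

Proofs 1 and 2 now apply with two changes. In (S7), $\sqrt2\beta H$ becomes $\sqrt J\beta H$. The experts' predictions are bounded by $H\sqrt\lambda$, and the rewards are normalized accordingly. Each change multiplies its own contribution to the regret by at most $\sqrt\lambda$. ■

This covers the Laplace, Matérn and inverse multiquadric kernels.

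### D. Non-Smooth Losses

**Proposition 4:** Assume (S1). For every convex $L$-Lipschitz loss, there is a learner that is not given the schedule and satisfies, for every schedule and every $P$,

$$\mathrm{Reg}\le C\gamma^{-1/2}LH\,G^{1/4}T^{3/4}.$$

The same bound, with $\gamma=1$, holds for the kernels of Proposition 3.

**Proof 4 (Proof of Proposition 4):**

Start a new window in the first round in which some feature born after the start of the current window has vanished. Every completed window contains an entire lifetime, so there are at most $G+1$ windows. All rounds are regular.

Consider a window of length $n$, and predict $0$ in its first round. In round $t\ge2$, put $m=\lfloor\sqrt t\rfloor$ and $F=D_{t-m}\cap D_t$. Run averaged projected gradient descent [3] on the last $m$ samples, in the ball of radius $H$ in $\mathcal H_F$. Its expected loss is at most $R^*(F)+LH/\sqrt m$.

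Put $\varphi(u)=\mathbb E|K_{\bar A(u)}(X,X')|$, which is nonincreasing with values in $[0,1]$. Lemma 2 and (S3) give

$$e_t\le \frac{LH}{\sqrt m}+LH\sqrt{\tfrac2\gamma\big(\varphi(t-m)-\varphi(t)\big)}.$$

The differences of $\varphi$ sum to at most $\sqrt n$. By Cauchy–Schwarz, the window contributes at most $C\gamma^{-1/2}LHn^{3/4}$. Hölder's inequality over the windows gives the claim.

For radial kernels, the outer inequality in (S3) and the monotonicity of $\varphi$ follow by integrating over $\nu$. ■

## S3. LOWER BOUND UNDER GENERAL EVOLUTION

All lower bounds allow the learner to know the schedule, to randomize, and to predict any real number. By rescaling the features, we may take the Gaussian kernel to be $\exp(-\|x-x'\|^2/2)$.

**Proposition 5:** Take the Gaussian kernel, the logistic loss $\ln(1+e^{-y\hat y})$, and $H\ge1$. For every schedule and every learner, some $P$ gives $\mathrm{Reg}\ge W/110$.

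**Proof 5 (Proof of Proposition 5):**

Choose features with disjoint lifetimes that attain $W$, and set all other features to zero. Let $Y$ be uniform, and let the chosen features be independent given $Y$.

For a chosen feature $i$ with $|I_i|=n$, put $q=\lceil\sqrt n\rceil$ and $b=1/(2\sqrt q)$. The feature takes $2q$ values, labelled $(e,s)\in\{1,\dots,q\}\times\{\pm1\}$. Space these values so far apart that all eigenvalues of their Gram matrix are at least $1/2$.

Draw independent uniform signs $\omega_e$, separately for each chosen feature. With $\sigma(a)=1/(1+e^{-a})$, let

$$\Pr\big(\text{feature }i\text{ equals }(e,s)\mid Y=y\big)=\sigma(ys\omega_eb)/q .$$

The feature is then uniformly distributed, and its Bayes predictor is $s\omega_eb$. This predictor has an interpolant of squared norm at most $2\cdot2qb^2=1$. At most one chosen feature is visible in any round, and the Bayes predictor is $0$ when none is. Hence $R^*(D_t)$ is always the Bayes risk, and $e_t\ge0$.

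Fix $t\in I_i$. Condition on the current value $(e,s)$ and on all signs except $\omega_e$. Only rounds in $I_i$ carry information about $\omega_e$. The two possible laws of the past have Kullback–Leibler divergence at most

$$\frac nq\,b\tanh\frac b2\le\frac{nb^2}{2q}\le\frac18 .$$

By Pinsker's inequality, their total variation distance is at most $1/4$.

For any prediction $a$, Pinsker's inequality also shows that the two conditional excess risks sum to at least

$$2(\sigma(b)-\sigma(a))^2+2(\sigma(-b)-\sigma(a))^2\ge\tanh^2(b/2)\ge b^2/5 .$$

The average of $e_t$ over the signs is therefore at least $\frac12\cdot\frac34\cdot\frac{b^2}5\ge\frac1{110\sqrt n}$. Sum over the rounds, and fix signs that do at least as well as the average. ■

**Remark 2:** Take the Gaussian kernel, the logistic loss and a fixed $H\ge1$. Propositions 2 and 5 determine the minimax regret of every schedule within a factor $O(\lambda^{5/2})$. Advance knowledge of the schedule is worth at most this factor. The exact power of the logarithm is left open.

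## S4. LOWER BOUNDS UNDER SYNCHRONIZED EVOLUTION

In this section, some features leave and others arrive at each change. We show that Proposition 2 needs both the smoothness of the loss and the condition $\gamma>0$.

### A. The Hinge Loss

**Proposition 6:** Take the Gaussian kernel, the hinge loss $\max\{0,1-y\hat y\}$, and $H\ge2$. Let $T=pm^2$, where $p\ge1$ is an integer and $m$ is a power of two exceeding an absolute constant. There is a schedule with $p\le G\le2p$ on which every learner has, for some $P$,

$$\mathrm{Reg}\ge\frac{p^{1/4}T^{3/4}}{240\log_2^2(2m)}.$$

**Proof 6 (Proof of Proposition 6):**

*Construction.* Use $p$ consecutive blocks of $m^2$ rounds. Different blocks have disjoint features and independent parameters, and their features are independent given $Y$. We describe one block, which consists of $m$ periods of $m$ rounds. Put

$$Q=\log_2(2m),\qquad \epsilon=\tfrac12Q^{-3/2},\qquad b=3\sqrt Q .$$

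The unknown parameters $u_1,\dots,u_m$ are independent standard Gaussian vectors in $\mathbb R^{4m}$, drawn once. Each sample is built from three independent ingredients:

- a label with $\Pr(Y=-1)=1/4$, for which we write $\iota=\mathbf 1\{Y=-1\}$;
- a vector $V$ uniform on $\{\pm1/\sqrt{4m}\}^{4m}$;
- independent standard Gaussians $\zeta_I$, indexed by the dyadic intervals $I\subseteq[1,m]$.

For $1\le s\le m$, define

$$N_s=Q^{-1/2}\sum_{I\ni s}\zeta_I,\qquad Z_s=N_s+\langle u_s,V\rangle+\epsilon\iota .$$

Let $\chi(z)$ be $z/b$ clipped to $[-1,1]$. Encode a number $z$ by the two features $\big(\chi(z),\sqrt{1-\chi(z)^2}\big)/\sqrt{8m}$. In period $s$, the visible features are $V/2$ and the encodings of

$$Z_1,\dots,Z_s\quad\text{and}\quad N_s,\dots,N_m .$$

Each lifetime contains the first or the last round of its block, so $p\le G\le2p$. The visible vector has constant squared norm $r^2=\frac14+\frac{m+1}{8m}\le\frac12$.

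*The comparator.* The function $e^{-\|x\|^2/2}(1+\langle w,x\rangle)$ has Gaussian-kernel norm $\sqrt{1+\|w\|^2}$. For $\|w\|\le1$, the function $1+\langle w,x\rangle$ therefore agrees on the sphere of radius $r$ with a function of norm at most $e^{1/4}\sqrt2<2$.

In period $s$, put $\theta=1/(5b\sqrt m)$ and

$$f=1-\theta\big(b\chi(Z_s)-b\chi(N_s)-\langle u_s,V\rangle\big).$$

Its linear part has squared norm $\theta^2(16mb^2+4\|u_s\|^2)$, which is at most $1$ if $\|u_s\|^2\le8m$. If $\|u_s\|^2>8m$, use $f=0$ instead. In both cases the loss is at most $3$.

Averaged over the parameters, $N_s$ is $\mathcal N(0,1)$ and $Z_s-\epsilon\iota$ is $\mathcal N(0,2)$. By Chebyshev's inequality and Gaussian tail bounds, each of the events $\|u_s\|^2>8m$, $|N_s|>b$ and $|Z_s|>b$ has probability at most $1/m$. Outside these events $f=1-\theta\epsilon\iota$, and the loss is $(2-\theta\epsilon)\iota$. Hence

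$$\mathbb E_u\,R^*(D_t)\le\frac12-\frac1{120\,Q^2\sqrt m}+\frac9m. \tag{S11}$$

*The learner.* Fix a round of period $s$. Reveal to the learner:

- all parameters except $u_s$;
- all three ingredients of every earlier sample;
- the values $\langle u_s,V\rangle$ from the earlier rounds of period $s$.

These determine the observed past, because $Z_s$ was invisible before period $s$. Given them, $u_s$ is Gaussian with covariance $\mathrm{Id}-\Pi$, where $\Pi$ is an orthogonal projection of rank less than $m$.

For the current $V$, the quantity $\|\Pi V\|^2$ has mean at most $1/4$. Its variance is $2\sum_{i\ne j}\Pi_{ij}^2/(4m)^2\le1/(8m)$. So, with probability at least $1-2/m$, the conditional variance of $\langle u_s,V\rangle$ is at least $1/2$. Condition on such a $V$. This does not affect the law of $Y$.

Let $\mathcal I$ be a partition of $[1,s-1]$ into at most $Q-1$ dyadic intervals. Define

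$$O=\langle u_s,V\rangle+\epsilon\iota,\qquad \zeta'_I=\zeta_I+\epsilon\sqrt Q\,\iota\,\mathbf 1\{I\in\mathcal I\}.$$

For every $a$, we have $Q^{-1/2}\sum_{I\ni a}\zeta'_I=N_a+\epsilon\iota\,\mathbf 1\{a<s\}$. Also $Z_s=N_s+O$. The current observation is thus a function of $(O,\zeta')$, $V$ and the revealed information.

Under the two labels, $(O,\zeta')$ is Gaussian with the same covariance. The squared Mahalanobis distance between the two means is

$$\tau^2\le2\epsilon^2+\epsilon^2Q(Q-1)\le\frac1{4Q}.$$

Under $Y=-1$, the log-likelihood ratio in favour of $Y=-1$ is $\mathcal N(\tau^2/2,\tau^2)$. The posterior probability $\pi$ of $Y=-1$ exceeds $1/2$ only if this ratio exceeds $\ln3$. Since $\ln3-\tau^2/2>1$, that has probability at most $e^{-1/(2\tau^2)}\le1/m$.

Any prediction has conditional hinge risk at least $2\min\{\pi,1-\pi\}\ge2\pi\mathbf 1\{\pi\le1/2\}$. The learner's expected loss is therefore at least

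$$2\Pr(Y=-1,\ \pi\le1/2)\ge\tfrac12\big(1-\tfrac3m\big). \tag{S12}$$

For large $m$, (S11) and (S12) give $\mathbb E_u\,e_t\ge1/(240\,Q^2\sqrt m)$. Sum over $t$, use $\sqrt m=(T/p)^{1/4}$, and fix parameters that do at least as well as the average. ■

**Remark 3:** On the same schedule, every smooth convex Lipschitz loss admits regret $\tilde O(\sqrt{pT})$ by Proposition 2.

The exponent $3/4$ requires both arrivals and departures. If features only vanish, training on all past samples gives regret $O(LH\sqrt T)$. If features only appear, train on the last $m$ samples with the features $D_{t-m}$. The terms $R^*(D_{t-m})-R^*(D_t)$ then telescope, and the regret is $O(LH(m+T/\sqrt m))$. This is $O(LHT^{2/3})$ for $m=\lceil T^{2/3}\rceil$.

### B. Kernel Comparison

**Proposition 7:** Let all factors $k_i$ equal one normalized continuous kernel $k$ with $\inf k=-1$. Take the logistic loss and $H\ge1$. For every $T$ there is a schedule with $G\le2$ on which every learner has $\mathrm{Reg}\ge T/5$ for some $P$.

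**Proof 7 (Proof of Proposition 7):**

Choose values $\alpha_+,\alpha_-$ with $k(\alpha_+,\alpha_-)<0$ and $|k(\alpha_+,\alpha_-)|^{T+1}\ge1/2$. Use them to encode the signs $+1$ and $-1$.

Draw uniform signs $\omega_1,\dots,\omega_T$ once. In each sample, let $Y,U_1,\dots,U_T$ be independent uniform signs, and put $M_s=\omega_sYU_s$ and $U_0=M_{T+1}=1$. In round $t$, show the features $U_{s-1}U_s$ for $s\le t$ and the features $M_sM_{s+1}$ for $s\ge t$. Every lifetime contains round $1$ or round $T$, so $G\le2$.

The product of the $T+1$ visible signs is $U_tM_t=\omega_tY$. The function $f=\omega_tK_{D_t}((\alpha_+,\dots,\alpha_+),\cdot)$ thus has norm $1$ and satisfies $Yf(X)\ge1/2$. Hence $R^*(D_t)\le\ln(1+e^{-1/2})$.

The observation in round $t$ is equivalent to $(U_1,\dots,U_t,M_t,\dots,M_T)$. Each $M_s$ with $s>t$ is masked by the unseen sign $U_s$. Applied to the earlier rounds, this shows that $\omega_t$ is independent of the past. In round $t$, the sign $\omega_t$ in turn masks $M_t$. The current label is therefore independent of everything the learner has seen, and the expected loss is at least $\ln2$.

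Finally, $\ln2-\ln(1+e^{-1/2})>1/5$. ■

**Remark 4:** Fix a normalized continuous base kernel $k$, the logistic loss and $H\ge1$. Propositions 2 and 7 give a dichotomy for the worst case over schedules with $G\le2$. The regret is $\tilde O(\sqrt T)$ if $\inf k>-1$, and it is linear otherwise.

## S5. COMPARISON WITH EARLIER WORK

### A. Related Guarantees

- **OLEF-KL** [1]: With $N$ changes, the last at time $T_N$, the stated bound is $H^2/(2\eta)+\eta L^2T+NLHT_N+\eta NL^2T_N^2$. It is at least linear when $T_N$ is proportional to $T$. That analysis does not assume i.i.d. data, so the two settings are not nested. Its telescoping step uses a fixed comparator. Our benchmark is at least as strong as any fixed function of norm at most $H$ evaluated with absent features set to constants.
- **FESL** [5] and **storage-fit learning** [6]: These methods handle the replacement of one feature space by another through a map learned during an overlap period. We assume no functional relation between old and new features.
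- **Learning with changing features** [7]: This work treats squared-loss regression with unknown change times. Its excess-risk bound grows with the number of changes and with the summed complexities of the segments.
- **Online learning with missing features** [8]: The comparators are linear predictors whose dependence on the missingness pattern is taken from a prescribed family. Here that dependence is unrestricted.
- **Pattern-wise prediction** [9], [10]: These batch results allow general missingness mechanisms. Their rates add up contributions from patterns or groups of patterns. In Proposition 2, every round may have its own pattern.
- **Blockwise missing covariates** [11]: This work gives minimax rates for estimating the coefficients of a well-specified linear model, including under monotone patterns. Our bounds concern agnostic kernel prediction and do not depend on the dimension.

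### B. Borrowed Techniques

- **Imputation:** Kernel-weighted random donors are used in [12]. Correcting imputed estimates with more complete cases goes back at least to [13]. Sharing the marks across resolutions is correlated rejection sampling [14].
- **Gradient estimation:** The telescoping estimator follows multilevel Monte Carlo [15] in its randomized form [16]. Gradients at different amounts of missingness are also combined in [17]. The step sizes are those of scalar AdaGrad [18].
- **Aggregation:** Running coin-betting algorithms [2] over a dictionary of time signals follows [19].
- **Lower bounds:** Proof 5 uses Assouad's method [20]. The variables $N_s$ in Proof 6 are the tree noise of private continual counting [21], [22].

To our knowledge, the potential argument of Lemma 3, the characterization by $W$, and the separations in Propositions 6 and 7 have not appeared in the published literature.

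## S6. TIME ANALYSIS

In round $t$ of a window, the learner of Proposition 1 compares $O(t)$ training samples with $O(t)$ donors. It then takes $O(t)$ gradient steps on expansions with $O(t)$ terms. This requires $O(t^2)$ kernel evaluations. Summing over the window lengths gives the second row of Table S1. A budget $B$ of order $\min\{T,(T/W)^2\}$ already attains regret $\tilde O(W)$.

TABLE S1: Expected cost of round $t$ for product kernels.

| Method | Time | Stored samples |
|---|---|---|
| OLEF-KL without decay [1] | $O(t\,\lvert D_t\rvert)$ | $O(t)$ |
| Proposition 2 | $O(B^2\lvert D_t\rvert+\lambda^2)$ | $B$ |
| Proposition 4 | $O(t\,\lvert D_t\rvert)$ | $O(\sqrt t)$ |

Both new learners read the stream once. Unlike OLEF-KL, they recompute gradients on the stored samples in every round. Whether regret $\tilde O(W)$ is attainable with a single gradient evaluation per sample remains open.
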